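\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\eps}{\varepsilon}

\title{\bf Counting Distances: The Query Complexity of Clustering Gaussian Mixture Models with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCRLM algorithm of Zhou, Gallivan and Barbu clusters $N$ observations from $m$ Gaussians and a background of outliers by computing about $Nm\log m$ pairwise distances. This paper asks how many distances are needed. For equally weighted clusters with variance $\sigma^2$ and centers at squared distance at least $2sp$ in $\RR^p$, the answer in the worst case is $(1+o(1))\log m/C$ per observation, where $C=\frac12\log(1+s/\sigma^2)$ is the capacity of the Gaussian channel. An algorithm attains this number with exact recovery and without knowing the centers, and no adaptive algorithm improves the constant. In the random-center model of SCRLM, the same number is optimal among algorithms that measure distances to a subsample, and optimal within a factor of two among all algorithms. An outlier costs one distance in that model and $\Theta(\log N)$ distances in the worst case.
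\end{abstract}

\section{Introduction}

Many clustering methods see the data only through pairwise distances, and computing these distances is their main cost. One example is Scalable Clustering by Robust Loss Minimization (SCRLM) \cite{ZGB}, which was designed for thousands of clusters in the presence of outliers. It draws a subsample large enough to meet all $m$ clusters and evaluates a truncated quadratic loss at each sampled point. This fills a table with $N$ rows and order $m\log m$ columns.

The motivation for this work is that the analysis of SCRLM uses very little of the table. It only needs distances within a cluster to be below a radius $R$ and all other distances to be above it. With this information alone, order $Nm$ entries must be read \cite{BMS}. However, the large squared distances fluctuate by order $\sqrt p$, and the fluctuation of $\|\bx-\bx'\|^2$ contains the inner product of $\bx'$ with the center of the cluster of $\bx$. Distances to a few unrelated observations therefore form a noisy codeword for the label of $\bx$. It is natural to ask how many distances exact clustering requires when these fluctuations are used.

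The main contributions are the following.
\begin{enumerate}
\item An algorithm is given that recovers all clusters and outliers using $(1+o(1))H/C$ distances per clustered observation, where $H\le\log m$ is the entropy of the cluster weights. The centers are unknown and may be any separated configuration.
\item In the model of \cite{ZGB}, every algorithm must involve the clustered observations in this many distances on average, even if it chooses the pairs adaptively.
\item A distance has two endpoints, which leaves a factor of two in the total count. This factor is removed in the worst case, which determines the minimax number of distances with its constant.
\item An outlier is shown to cost one distance in the model of \cite{ZGB} and $\Theta(\log N)$ distances in the worst case.
\end{enumerate}

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:main} presents the algorithm and the guarantees, and Section \ref{sec:conc} discusses what remains open. The proofs are in the appendices.

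\section{Literature Review}\label{sec:lit}

Clustering from few queries has mostly been studied with an oracle that tells whether two items belong together. The adaptive complexity is then $\Theta(Nm)$; see Black, Mazumdar and Saha \cite{BMS} and the references there. For stable metric instances, Voevodski et al.\ \cite{VBRTX} obtain an accurate clustering from the distances between all points and $O(m)$ landmarks.

The closest work is that of Fern\'andez, Woodruff and Yasuda \cite{FWY}. They prove that a $(1+\eps)$-approximation of the $k$-means objective needs $\Omega(Nm/\eps)$ inner products on general inputs. For Gaussian mixtures with a common variance and no outliers, they reduce this to $N/\eps$ times logarithmic factors, provided $N$ exceeds a polynomial in $m$ and $p$. Their method builds a Gaussian sketching matrix from the observations themselves, and that idea is used here. They allow a weaker separation than we do. At the separation of \cite{ZGB}, the present paper obtains exact recovery with outliers, needs only $N\gg m\log m$, and finds the leading constant. We know of no earlier matching lower bound for Gaussian mixtures.

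Information theory has entered the subject in other ways. Romanov, Bendory and Ordentlich \cite{RBO} show that channel capacity marks a change in the sample complexity of estimating random centers from fully observed data. Reboredo et al.\ \cite{RRCR} count the linear measurements needed to classify known Gaussian classes at low noise. Three of our tools come from coding theory: sequential decoding followed by a confirmation \cite{Bur,YI}, accounting for information one measurement at a time \cite{RP}, and the use of powers of the likelihood in a strong converse \cite{Ari}. Those results concern a given code. Here the algorithm selects its code from the data while it decodes, and every observation can serve both as a message and as a part of the code.

In summary, linear dependence on $m$ is necessary for general inputs and was known to be avoidable for Gaussian mixtures. The number of distances that such mixtures require had not been determined.

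\section{Clustering with Few Distances}\label{sec:main}

The labels $l_1,\dots,l_N$ are independent, equal to $c\in[m]=\{1,\dots,m\}$ with probability $w_c$ and to $-1$ with probability $w_{-1}$. Given the labels and the centers, the observations are independent. A \emph{positive}, with label $c$, has law $\N(\bmu_c,\sigma_c^2I_p)$. The \emph{negatives}, with label $-1$, have an arbitrary common law. The centers may be random and are independent of the labels. In the \emph{random-center model} of \cite{ZGB}, the centers and the negatives are independent $\N(\mathbf 0,I_p)$ vectors.

An algorithm queries distances $\|\bx_i-\bx_j\|$, adaptively and possibly at random, and never repeats a pair. It \emph{succeeds} if it outputs the set of negatives and the partition of the positives exactly. It is a \emph{subsample algorithm} if, for some $n=o(N)$, in every run a set of $n$ observations meets all queried pairs. SCRLM with $o(N)$ subsamples is an example.

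The constants $a,s>0$, $\gamma\in(0,1)$ and $0<\sigma_0\le\sigma$ are fixed, and all limits are taken with
\begin{equation}\label{eq:regime}
m\to\infty,\qquad \frac{N}{m\log m}\to\infty,\qquad \frac{p}{\log N}\to\infty .
\end{equation}
The last two conditions are those of \cite[Corollary 1]{ZGB}, with the constants replaced by factors that may grow arbitrarily slowly.

\begin{assumption}\label{as}
For all $c$, $w_c\ge a/m$ and $\sigma_0\le\sigma_c\le\sigma$. For a known radius $R$, with probability $1-O(N^{-2})$:
\begin{enumerate}
\item[(i)] $\|\bmu_c-\bmu_{c'}\|^2\ge(2s-o(1))p$ for all $c\ne c'$;
\item[(ii)] for all $i\ne j$, $\|\bx_i-\bx_j\|^2$ is at most $(1-\gamma)R^2$ if $l_i=l_j>0$, and at least $(1+\gamma)R^2$ otherwise.
\end{enumerate}
\end{assumption}

In the random-center model, chi-square concentration shows that with probability $1-O(N^{-2})$ all these squared distances are within a factor $1+o(1)$ of their means given the labels. For a bandwidth $\sigma\le\rho<\sqrt{0.6}$, conditions (i) and (ii) therefore hold with $s=1$, $\gamma=0.1$ and the SCRLM radius $R=\rho\sqrt{2.5p}$. This model is always understood with such a bandwidth and with the stated bounds on $w_c$ and $\sigma_c$.

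\subsection{The Landmark Search Algorithm}

Let $T=\lceil\lambda\log N\rceil$ for a large constant $\lambda=\lambda(\gamma)$, let $\eta=(\log m)^{-1/2}$, and choose $n$ with
\begin{equation}\label{eq:n}
mT^3/\log^2m\ \ll\ n\ \ll\ N\log m/T .
\end{equation}
This is possible because \eqref{eq:regime} gives $mT^4/(N\log^3m)\to0$. Write $\phi_\sigma$ for the $\N(0,\sigma^2)$ density.

\medskip\noindent{\bf Algorithm 1} (Landmark Search).
\begin{enumerate}
\item \emph{Landmarks.} Let $S=\{\bx_1,\dots,\bx_n\}$. Compare $\bx_1,\bx_2,\dots$ with all of $S$ until one of them, $\bell_0$, has at least $T$ other points of $S$ within distance $R$. Call the first $T$ of these $\bell_1,\dots,\bell_T$, and query all distances among the landmarks. Let $\bu_1,\dots,\bu_T$ be the Gram--Schmidt basis of the vectors $\bell_t-\bell_0$. The coordinate $y_t(\bx)=\langle\bx-\bell_0,\bu_t\rangle$ can be computed from the distances of $\bx$ to $\bell_0,\dots,\bell_t$. Put $\by=(y_1,\dots,y_T)$, and call $\bx,\bx'$ \emph{close} if $(p/T)\|\by(\bx)-\by(\bx')\|^2<R^2$.
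\item \emph{Fitting.} Query all landmarks for the remaining points of $S$. The connected components of closeness with at least two points are the clusters, and isolated points are negatives. For cluster $c$, record its size $n_c$, its first member $\br_c$, the coordinates of its mean $\hat\bmu_c$, its weight $\hat w_c=n_c/\sum_{c'}n_{c'}$, and
\[
\hat\sigma_c^2=\frac{1}{(n_c-1)T}\sum_{\bx\text{ in cluster }c}\|\by(\bx)-\by(\hat\bmu_c)\|^2,\quad\text{clipped to }[\sigma_0^2,\sigma^2].
\]
Then add the landmarks to the cluster whose members are within $R$ of $\bell_0$.
\item \emph{Search.} Treat each $\bx\notin S$ as follows.
\begin{enumerate}
\item Query $\bell_0$. If $\big|\|\bx-\bell_0\|-\|\br_c-\bell_0\|\big|>4\sigma\sqrt{\log N}$ for all $c$, declare $\bx$ negative and stop.
\item Set $\pi=\hat w$ and repeat the following, renormalizing $\pi$ each time. If some $\pi_c\ge\eta$, \emph{test} $c$ by querying $\|\bx-\br_c\|$: if the answer is below $R$, output $c$ and stop, and otherwise set $\pi_c=0$. If all $\pi_c<\eta$, query the next landmark $\bell_t$ and multiply each $\pi_c$ by $\phi_{\hat\sigma_c}(y_t(\bx)-y_t(\hat\bmu_c))$. Leave the loop after $T$ landmarks, after $T$ tests, or when $\pi=0$.
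\item Query the remaining landmarks. Output $c$ if $\bx$ is close to $\br_c$, and declare $\bx$ negative if there is no such $c$.
\end{enumerate}
\end{enumerate}

The landmarks all come from one cluster. Their differences are pure noise, so they give random directions whatever the centers are. The tests make the result exact, which lets the landmark queries stop as soon as one label is plausible.

\subsection{Theoretical Guarantees}

The following notation is used throughout.
\begin{itemize}
\item $w_+=1-w_{-1}$ and $\bar w_c=w_c/w_+$: the weight of the positives and the normalized cluster weights
\item $H=\sum_c\bar w_c\log(1/\bar w_c)$: the entropy, which satisfies $a\log m\le H\le\log m$ by concavity
\item $C=\frac12\log(1+s/\sigma^2)$: the capacity
\item $Q$: the number of queries, and $d_i$: the number of queries involving $\bx_i$
\item $Q^*=w_+NH/C$: the benchmark
\item $t_\eps(c)=\big(\log(1/\bar w_c)-\eps\log m\big)/(C+\eps)$: the threshold for label $c$
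\end{itemize}

\begin{theorem}\label{thm:up}
Under Assumption \ref{as}, Algorithm 1 succeeds with probability $1-O(N^{-2})$, and
\[
\EE Q\le(1+o(1))\,Q^*+O(w_{-1}N\log N).
\]
It is a subsample algorithm. In the random-center model, with probability $1-O(N^{-2})$ each negative outside $S$ costs one query, and $\EE Q\le(1+o(1))Q^*$.
\end{theorem}

The proof is given in Appendix \ref{app:C}. In the three lower bounds below, all $\sigma_c$ equal $\sigma$, all $w_c\ge a/m$, and $\log N=m^{o(1)}$. The algorithm is arbitrary and $\eps>0$ is fixed.

\begin{theorem}\label{thm:rc}
In the random-center model,
\[
\EE\big[\mathbf 1_{\rm success}\cdot\#\{i:\ l_i>0,\ d_i<t_\eps(l_i)\}\big]=o(N).
\]
Consequently $\PP(\text{success},\ Q\le(1-\eps)Q^*)\to0$ for every subsample algorithm, and $\PP(\text{success},\ Q\le(1-\eps)Q^*/2)\to0$ for every algorithm.
\end{theorem}

The next result removes the factor of two. Its centers are orthogonal, and they satisfy Assumption \ref{as} with $R^2=(2\sigma^2+s)p$ and $\gamma=s/(4\sigma^2+2s)$.

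\begin{theorem}\label{thm:mm}
Let $\bmu_c=\sqrt{sp}\,\mathbf e_c$, $w_{-1}=0$ and $p/N^3\to\infty$. Then for every algorithm, $\PP(\text{success},\ Q\le(1-\eps)Q^*)\to0$.
\end{theorem}

The term for the negatives in Theorem \ref{thm:up} also cannot be dropped in general.

\begin{theorem}\label{thm:out}
Let $\bmu_c=\sqrt{sp}\,\mathbf e_c$, $w_c=1/(2m)$ and $p/N^6\to\infty$. There are a law for the negatives satisfying Assumption \ref{as} and a constant $\kappa>0$ such that for every algorithm, $\PP(\text{success},\ Q\le\kappa N\log N)\to0$.
\end{theorem}

These three theorems are proved in Appendix \ref{app:D}. Theorems \ref{thm:up} and \ref{thm:mm} give the minimax complexity immediately.

\begin{corollary}
Let $\log N=m^{o(1)}$, with equal weights and no negatives. Consider the algorithms that succeed with probability $1-o(1)$ on all mixtures satisfying Assumption \ref{as} with $R^2=(2\sigma^2+s)p$ and $\gamma=s/(4\sigma^2+2s)$, in all dimensions allowed by \eqref{eq:regime}. The smallest worst-case expected number of distances is
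\[
(1+o(1))\,\frac{2N\log m}{\log(1+s/\sigma^2)} .
\]
\end{corollary}

\subsection{Computational Complexity}

The guarantee for SCRLM in \cite{ZGB} uses $(m/a)\log(4m/\delta)$ distances per observation for failure probability $\delta$. Theorem \ref{thm:up} improves the count by a factor of order $m$ in the same model. For $m=1000$, $\sigma=1/4$, $a=0.8$ and $\delta=0.01$, the first number is about $16{,}000$, whereas $\log m/C\approx4.9$. The second number is only the leading asymptotic term, and the lower-order terms matter at this size. The theorems count distances, not arithmetic: Algorithm 1 also updates $m$ numbers after each query in Step 3(b).

\section{Conclusion}\label{sec:conc}

Exact clustering of a well-separated Gaussian mixture costs the entropy of the labels divided by the capacity of the Gaussian channel. The random centers of \cite{ZGB} are asymptotically the hardest configuration with their separation for subsample algorithms. Their outliers, by contrast, are unusually easy, because one distance reveals that they have the wrong norm.

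Two limitations remain. First, the lower bound with the sharp constant for unrestricted algorithms uses orthogonal centers in a very high dimension. For random centers, a factor of two remains between the bounds unless the algorithm is a subsample algorithm. Second, the $o(1)$ term in Theorem \ref{thm:up} comes from Ramsey's theorem and compactness, so the proof gives no useful rate. No experiments are reported here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
Appendix \ref{app:A} collects standard facts and a Gaussian approximation of the Gram matrix. Appendix \ref{app:B} proves the key lemmas. Appendices \ref{app:C} and \ref{app:D} prove the upper and lower bounds.

\begin{thebibliography}{99}\small
\bibitem{Ari} S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 1973.
\bibitem{BMS} H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.
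\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 2016.
\bibitem{Bur} M. Burnashev. Data transmission over a discrete channel with feedback: random transmission time. \emph{Probl. Inform. Transm.}, 1976.
\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 2003.
\bibitem{DF} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1987.
\bibitem{FWY} M. Fern\'andez, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
\bibitem{JL} T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.}, 2015.
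\bibitem{RRCR} H. Reboredo, F. Renna, R. Calderbank and M. Rodrigues. Bounds on the number of measurements for reliable compressive classification. arXiv:1607.02801, 2016.
\bibitem{RP} G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{RBO} E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707, 2022.
\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 1972.
\bibitem{VBRTX} K. Voevodski, M.-F. Balcan, H. R\"oglin, S.-H. Teng and Y. Xia. Efficient clustering with limited distance information. arXiv:1009.5168, 2010.
\bibitem{YI} H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback. \emph{IEEE Trans. Inform. Theory}, 1979.
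\bibitem{ZGB} Y. Zhou, K. Gallivan and A. Barbu. Scalable clustering: large scale unsupervised learning of Gaussian mixture models with outliers. arXiv:2302.14599, 2023.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:A}

Besides the usual binomial, chi-square and Gaussian concentration inequalities, the following facts are used.
\begin{itemize}
\item[(F1)] If $P$ projects onto a uniformly random $T$-dimensional subspace of $\RR^p$ and $\bv\neq\mathbf 0$ is fixed, then $(p/T)\|P\bv\|^2/\|\bv\|^2\in[1-\gamma/2,1+\gamma/2]$ with probability at least $1-2e^{-\Omega(\gamma^2T)}$ \cite{DG}.
\item[(F2)] For fixed $k$, the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt{p'}$ in $\RR^{p'}$ converge in total variation to $\N(\mathbf 0,I_k)$ as $p'\to\infty$ \cite{DF}.
\item[(F3)] Half-spaces cut at most $(m+1)^{k+1}$ subsets from $m$ points of $\RR^k$ \cite{Sau}.
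\item[(F4)] Let $B$ be a symmetric $N\times N$ matrix with independent entries, $\N(0,1)$ above the diagonal and $\N(0,2)$ on it. If $p'/N^3\to\infty$, the Gram matrix of $N$ independent standard Gaussian vectors in $\RR^{p'}$ is within total variation $o(1)$ of $p'I+\sqrt{p'}B$ \cite{BDER,JL}.
\end{itemize}

\begin{lemma}\label{lem:gram}
Fix labels $l_i\in[k]$ and let $\bx_i=\sqrt{sp}\,\mathbf e_{l_i}+\sigma\mathbf z_i$, with independent standard Gaussian $\mathbf z_i$. If $p\gg N^2(N+k)$, then uniformly in the labels the Gram matrix is within total variation $o(1)$ of the matrix with entries
\begin{equation}\label{eq:gram}
sp\,\mathbf 1_{l_i=l_j}+\sigma^2p\,\mathbf 1_{i=j}+\sigma\sqrt p\,\big(\sqrt sA_{i,l_j}+\sqrt sA_{j,l_i}+\sigma B_{ij}\big),
\end{equation}
where $A$ is an $N\times k$ standard Gaussian matrix independent of $B$.
\end{lemma}
\begin{proof}
Let $A$ hold the first $k$ coordinates of the $\mathbf z_i$. By (F4), jointly with $A$, their Gram matrix is within $o(1)$ of $AA^\top+(p-k)I+\sqrt{p-k}\,B$. Given $A$, the Kullback--Leibler divergence of this matrix from $pI+\sqrt pB$ is $O(\|AA^\top-kI\|_F^2/p+N^2k^2/p^2)$. Its expectation is $O(N^2k/p+N^2k^2/p^2)=o(1)$. Apply Pinsker's inequality and expand $\langle\bx_i,\bx_j\rangle$.
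\end{proof}

\section{Proofs of Key Lemmas}\label{app:B}

The first lemma says that one random coordinate carries nearly $C$ nats as long as no label is likely.

\begin{lemma}\label{lem:one}
For every $\eps>0$ there are $\eta_0>0$ and $p_0$ with the following property. Let $p'\ge p_0$, let $\bv_1,\dots,\bv_m\in\RR^{p'}$ have pairwise squared distances at least $2s$, and let $\sigma_c\in[\sigma_0,\sigma]$. Let $L$ have a law $\pi$ with $\max_c\pi_c\le\eta_0$, let $\bu$ be uniform on the sphere of radius $\sqrt{p'}$, and let $Z\sim\N(0,1)$, all independent. Then $Y=\langle\bv_L,\bu\rangle+\sigma_LZ$ satisfies $I(L;Y\mid\bu)\ge C-\eps$.
\end{lemma}
\begin{proof}
For a set of $k$ labels, let $J$ be the mutual information when $L$ is uniform on the set and $\bu$ is replaced by a standard Gaussian vector. Fix $\eps'>0$.

Suppose first that all squared distances in the set equal $2s'\ge2s$ and all noise levels equal $\sigma'\le\sigma$. After a common shift, the $k$ projections are independent $\N(0,s')$ variables. Adding noise shows that $J$ is at least its value for $(s,\sigma)$. In that case let $X\sim\N(0,s)$, $Y=X+\sigma Z$ and $\imath=\log[\phi_\sigma(Y-X)/q_0(Y)]$, where $q_0$ is the $\N(0,s+\sigma^2)$ density. Jensen's inequality over the other $k-1$ projections gives
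\[
J\ge\EE\big[\imath-\log(1+e^{\imath}/k)\big]\longrightarrow\EE\,\imath=C\qquad(k\to\infty).
\]
Fix $k$ so that this bound is at least $C-\eps'$ and $\log k>C$.

If all distances in the set exceed $\Delta$, the nearest projection identifies $L$ with an error probability that tends to zero uniformly as $\Delta\to\infty$. By Fano's inequality, $\Delta$ can be fixed so that $J\ge C$ for such sets.

Up to isometry, the sets with distances in $[\sqrt{2s},\Delta]$ and noise levels in $[\sigma_0,\sigma]$ form a compact family, on which $J$ is continuous. Hence for some $\delta'>0$, such a set has $J\ge C-2\eps'$ whenever its distances differ by at most $\delta'$ and so do its noise levels.

Color each label by the interval of length $\delta'$ containing its noise level. Color each pair by the interval of length $\delta'$ containing its distance, with one extra color for distances above $\Delta$. By the pigeonhole principle and Ramsey's theorem, there is a constant $k'$ such that any $k'$ labels contain a $k$-set with $J\ge C-2\eps'$. For fixed $\bu$, the information of a $k$-set lies in $[0,\log k]$ and depends on a projection of $\bu$ of dimension at most $k$. By (F2), for large $p'$ the same set has information at least $C-3\eps'$ with spherical $\bu$.

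While $\pi$ has at least $k'$ atoms, choose such a set among them and subtract the largest possible multiple of its uniform distribution. Each subtraction removes an atom, and the final remainder has mass at most $k'\eta_0$. Mutual information is nonnegative and concave in the law of $L$, so $I(L;Y\mid\bu)\ge(1-k'\eta_0)(C-3\eps')$. Take $\eps'$ and then $\eta_0$ small.
\end{proof}

The remaining lemmas serve the lower bounds. Fix $\eps>0$, write $f_b(y)=\phi_\sigma(y-b)$, and keep $q_0$ as above.

\begin{lemma}\label{lem:ref}
There are a density $q$ and a number $\alpha\in(1,2]$ such that $G(b)=\int f_b^\alpha q^{1-\alpha}$ satisfies $G(b)=O(1+b^2)$ and
\[
\EE G(X)<\beta:=e^{(\alpha-1)(C+\eps)}\qquad\text{for }X\sim\N(0,s).
\]
\end{lemma}
\begin{proof}
Let $q$ be the mixture of $q_0$ and the standard Cauchy density with weights $1-\tau$ and $\tau$, where $0<-\log(1-\tau)<\eps$. Then $f_b(y)/q(y)=O(1+y^2)$, which gives the first claim. The variable $U=\log(f_X/q)(X+\sigma Z)$ is integrable, $\EE e^U<\infty$, and $\EE U\le C-\log(1-\tau)<C+\eps$. As $\alpha\downarrow1$,
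\[
\frac{\EE G(X)-1}{\alpha-1}=\frac{\EE e^{(\alpha-1)U}-1}{\alpha-1}\longrightarrow\EE U .
\]
So $\EE G(X)<1+(\alpha-1)(C+\eps)\le\beta$ for $\alpha$ near $1$.
\end{proof}

Fix $\delta\in(0,1)$ with $\EE G(X)<\beta-\delta$, and put
\[
M=\lfloor\log^2m\rfloor,\qquad\Lambda=\log^5m\cdot\log N=m^{o(1)}.
\]
Given $\bb_1,\dots,\bb_r\in\RR^m$ and $\mathcal E\subset[m]$, attach to label $c$ the point
\[
(\log\bar w_c,\ b_{1c},\ b_{1c}^2,\ \dots,\ b_{r-1,c},\ b_{r-1,c}^2)\in\RR^{2r-1}.
\]
A \emph{cell} is the set of labels outside $\mathcal E$ whose points lie in an intersection of at most $M+2$ open or closed half-spaces. Call $(\bb_1,\dots,\bb_r;\mathcal E)$ \emph{balanced} if every cell $\mathcal B$ satisfies
\begin{equation}\label{eq:bal}
\sum_{c\in\mathcal B}G(b_{rc})\le(\beta-\delta)|\mathcal B|+\Lambda .
\end{equation}

\begin{lemma}\label{lem:bal}
Let $r\le M$. Suppose that given $\mathcal E,\bb_1,\dots,\bb_{r-1}$, the entries $b_{rc}$ with $c\notin\mathcal E$ are independent $\N(0,s)$. Then for large $m$ the sequence is balanced with probability at least $1-N^{-2M}$.
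\end{lemma}
\begin{proof}
The variable $G(X)-(\beta-\delta)$ has negative mean and finite exponential moments near zero. So for some constant $\xi>0$, $\EE e^{\xi(G(X)-\beta+\delta)}\le1$, and a given cell violates \eqref{eq:bal} with probability at most $e^{-\xi\Lambda}$. By (F3) there are at most $(m+1)^{2M(M+2)}=e^{O(\log^5m)}$ cells. Both $\log^5m$ and $M\log N$ are $o(\Lambda)$.
\end{proof}

The bound is strong enough for a union over all sequences of at most $M$ observations. This is what prevents an algorithm from selecting an unusually good code.

The next lemma concerns an \emph{observer} who tries to find a label $L$ with law $\bar w$. The observer receives data sequentially, and the data received so far form its \emph{view}. As a function of the view, it may add a label to a list, take a step, or give up. In step $r$ it first fixes a vector $\bb_r$ and a subset $\mathcal E_r\supset\mathcal E_{r-1}$ of its current list such that $(\bb_1,\dots,\bb_r;\mathcal E_r)$ is balanced. It then receives a number $y_r$.

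\begin{lemma}\label{lem:search}
Let $\Gamma=m^{o(1)}$. Suppose that the observer lists at most $\Gamma$ labels and takes at most $M$ steps, and that there is a law $\PP_0$ for the view with the following properties.
\begin{enumerate}
\item[(a)] Under $\PP_0$, each $y_r$ has density $q$ given the earlier view.
\item[(b)] For each $c$, until and including the moment when $c$ is listed, and on runs where the observer has not given up, the view given $L=c$ has density at most $\Gamma\prod_rf_{b_{rc}}(y_r)/q(y_r)$ with respect to $\PP_0$. The product is over the steps taken so far.
\end{enumerate}
Then the probability that $L$ is listed after fewer than $t_\eps(L)$ steps is at most $m^{-\eps(1-1/\alpha)+o(1)}$.
\end{lemma}
\begin{proof}
For an integer $0\le t\le M$ put $\theta=m^{-\eps}e^{-t(C+\eps)}$. Since $t<t_\eps(c)$ implies $\bar w_c\le\theta$, it suffices to bound, for each $t$, the probability that $\bar w_L\le\theta$ and $L$ is listed after exactly $t$ steps. Define
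\[
W_r(c)=\bar w_c\prod_{h\le r}\frac{f_{b_{hc}}(y_h)}{q(y_h)},\qquad
\theta_r^\alpha=\frac\delta\Lambda\,\theta^{\alpha-1}\beta^r,
\]
and
\[
\mathcal A_0=\{c:\bar w_c\le\theta\},\qquad
\mathcal A_r=\{c\in\mathcal A_{r-1}\setminus\mathcal E_r:\ W_{r-1}(c)\le\theta_{r-1}\}.
\]
Let $\Psi_r=\sum_{c\in\mathcal A_r}W_r(c)^\alpha$, and $\Psi_r=0$ if step $r$ is not taken.

For $h<r$, $\log W_h(c)$ is an affine function of the point attached to $c$. Hence $\{c\in\mathcal A_r:W_{r-1}(c)^\alpha>x\}$ is a cell for every $x$. Integrate \eqref{eq:bal} over $0<x<\theta_{r-1}^\alpha$ and use (a). Given the view just before $y_r$, the $\PP_0$-expectation of $\Psi_r$ is
\[
\sum_{c\in\mathcal A_r}W_{r-1}(c)^\alpha G(b_{rc})\le(\beta-\delta)\Psi_{r-1}+\delta\,\theta^{\alpha-1}\beta^{r-1}.
\]
Since $\Psi_0\le\theta^{\alpha-1}$, induction gives $\EE_0\Psi_r\le\theta^{\alpha-1}\beta^r$.

There are two ways for the event to occur. In the first, $W_r(L)>\theta_r$ for a first index $r\le t$. Then $L\in\mathcal A_r$, and $L$ is unlisted at that time. By (b), this has probability at most
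\[
\Gamma\sum_{r\le t}\EE_0\sum_{c\in\mathcal A_r}W_r(c)\mathbf 1_{W_r(c)>\theta_r}
\le\Gamma\sum_{r\le t}\theta_r^{1-\alpha}\,\EE_0\Psi_r\le\Gamma(t+1)\frac\Lambda\delta\,\theta_t .
\]
In the second, $W_t(L)\le\theta_t$ when $L$ is listed. By (b), this has probability at most $\Gamma\theta_t\sum_c\PP_0(c\text{ is listed})\le\Gamma^2\theta_t$. Finally, $\theta_t\le(\theta^{\alpha-1}\beta^t)^{1/\alpha}=m^{-\eps(1-1/\alpha)}$. Sum over $t\le M$.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:C}

Put $K=an/m$. By \eqref{eq:n}, $K/T\to\infty$, $T\sqrt{T/K}=o(\log m)$, $nT=o(N\log m)$ and $n=o(N)$. Every query has an endpoint in $S$.

\emph{The good event.} We analyze an ideal version of the algorithm, in which the landmarks, the clusters of $S$ and the outcomes of tests are determined by the true labels. Thus $\bell_0$ is the first positive in $S$, and $\bell_1,\dots,\bell_T$ are the next members of its cluster. Binomial concentration shows that with probability $1-O(N^{-2})$,
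\begin{equation}\label{eq:counts}
n_c/(nw_c)=1+O(\sqrt{T/K})\quad\text{for all }c,
\end{equation}
including the effect of removing the landmarks.

Condition on the centers and on labels satisfying \eqref{eq:counts}. The vectors $\bell_t-\bell_0$ are jointly rotation invariant and independent of all other observations. So $(\bu_t)$ is a uniformly random orthonormal frame, independent of those observations. Given the frame and the means $\hat\bmu_c$, the unclipped variables $(n_c-1)T\hat\sigma_c^2/\sigma_c^2$ are independent chi-squares with $(n_c-1)T$ degrees of freedom. The frame is therefore independent of all the fitted values $(\hat\bmu_c,\hat\sigma_c,\hat w_c)$.

With probability $1-O(N^{-2})$, conditions (i) and (ii) of Assumption \ref{as} hold together with the following statements.
\begin{enumerate}
\item[(G1)] The bound in (F1) holds for all differences of non-landmark observations and all differences $\hat\bmu_c-\hat\bmu_{c'}$. This uses the choice of $\lambda$.
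\item[(G2)] For all $c$, by chi-square concentration,
\[
\|\hat\bmu_c-\bmu_c\|^2=O(p/K),\quad\|\by(\hat\bmu_c)-\by(\bmu_c)\|^2=O(T/K),\quad\hat\sigma_c/\sigma_c=1+O(K^{-1/2}).
\]
\item[(G3)] Step 3(a) rejects no positive. Indeed, for $\bx$ in cluster $c$ and fixed $\bell_0$, the difference $\|\bx-\bell_0\|-\|\br_c-\bell_0\|$ is a centered $\sqrt2\sigma$-Lipschitz function of a standard Gaussian vector. Its absolute value exceeds $4\sigma\sqrt{\log N}$ with probability at most $2N^{-4}$.
\end{enumerate}
On this event, two non-landmarks are close exactly when they are positives of the same cluster. The algorithm then agrees with the ideal version and succeeds. The complementary event contributes $O(1)$ to $\EE Q$, since $Q\le N^2$. Steps 1 and 2 of the ideal version cost at most $n/a+(T+1)^2+n(T+1)=o(N\log m)$ in expectation.

\emph{A positive outside $S$.} Given $S$ and the centers, its label $L$ and coordinates have the law
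\[
L\sim\bar w,\qquad\by\sim\N(\by(\bmu_L),\sigma_L^2I_T).
\]
Compare this with the fitted law, in which $L\sim\hat w$ and $\bx\sim\N(\hat\bmu_L,\hat\sigma_L^2I_p)$. By \eqref{eq:counts}, (G2) and Pinsker's inequality, the two laws of $(L,\by)$ differ by $O(\sqrt{T/K})$ in total variation. The cost of Steps 3(b) and 3(c) is a function of $(L,\by)$ bounded by $2T$. Passing to the fitted law thus changes its mean by $o(\log m)$.

Work under the fitted law, and condition on fitted values for which $\|\hat\bmu_c-\hat\bmu_{c'}\|^2\ge(2s-o(1))p$ and \eqref{eq:counts} holds. Do not condition on the frame. The updates depend on $\bx$ only through $\langle\bx-\hat\bmu_c,\bu_t\rangle$. After $t$ landmarks, $\pi$ is the exact posterior of $L$ given the tests and the pairs $(\bu_h,\langle\bx,\bu_h\rangle)$, $h\le t$. Given these and $L$, the vector $\bu_{t+1}$ is uniform on the unit sphere of the orthogonal complement of $\bu_1,\dots,\bu_t$.

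Let $\bv_c$ be the projection of $\hat\bmu_c$ on this complement, divided by $\sqrt{p-t}$. By (F1), with probability $1-O(N^{-2})$, simultaneously for all $t\le T$ and $c\ne c'$,
\[
\|\bv_c-\bv_{c'}\|^2\ge(1-2T/p)(2s-o(1))=2s-o(1).
\]
A landmark is queried only when $\max_c\pi_c<\eta\to0$. Whenever the displayed separation holds, Lemma \ref{lem:one}, applied with $s$ slightly decreased, shows that the query lowers the entropy of $\pi$ by at least $C-o(1)$ in conditional expectation. No query raises the entropy in conditional expectation. The initial entropy is $(1+o(1))H$ by \eqref{eq:counts}. Hence the expected number of landmark queries in the loop is at most $(1+o(1))H/C$.

Each test ends the search with conditional probability at least $\eta$, so the expected number of tests is at most $1/\eta=o(\log m)$. The true label is never eliminated. Step 3(c) therefore makes queries only after $T$ tests, and it costs no more than those tests. As $H\ge a\log m$, the expected cost of a positive is at most $(1+o(1))H/C$.

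\emph{A negative outside $S$.} It costs at most $2T+1$ queries, which gives the general bound.

In the random-center model, let $\sigma_*$ be the standard deviation of the landmark cluster. With probability $1-O(N^{-2})$, every negative has $\|\bx-\bell_0\|^2/p=2+\sigma_*^2+o(1)$, whereas $\|\br_c-\bell_0\|^2/p$ is $2+\sigma_*^2+\sigma_c^2+o(1)$ or $2\sigma_*^2+o(1)$. The distances differ by $\Omega(\sqrt p)\gg\sqrt{\log N}$, so Step 3(a) rejects every negative outside $S$. \qed

\section{Proofs of Theorems \ref{thm:rc}, \ref{thm:mm} and \ref{thm:out}}\label{app:D}

Each proof fixes an index $i$ and lets an observer simulate the algorithm, knowing its random seed and all labels except $l_i$. The estimates are uniform in $i$. An index $j$ is a \emph{partner} once $\{i,j\}$ has been queried. The algorithm is extended arbitrarily to impossible answers.

In the first two proofs, when the algorithm halts, the observer lists the label of another point that was placed in the cluster of $\bx_i$. If the algorithm succeeds, this label is $L=l_i$ unless $\bx_i$ is alone in its cluster, which has probability at most $(1-a/m)^{N-1}=o(1)$.

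We also use the following observation. The values $t_\eps(c)$ are $O(\log m)$, so by Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:sum}
\sum_{i:\,l_i>0}t_\eps(l_i)\ge(1-O(\eps)-o(1))\,Q^* .
\end{equation}
This remains true after any $o(N)$ terms are deleted.

\begin{proof}[Proof of Theorem \ref{thm:rc}]
Here $s=1$. Condition on $l_i>0$. The observer is given all centers, all other observations, and $\nu=\|\bx_i\|^2$. It gives up unless $\nu$ lies in the interval $\mathcal I$ with center $(1+\sigma^2)p$ and half-length $\sqrt p\log m$. By Chebyshev's inequality this happens with probability $o(1)$.

Let $j_1,j_2,\dots$ be the partners in order, and let $\bu_1,\bu_2,\dots$ be the Gram--Schmidt basis of $\bx_{j_1},\bx_{j_2},\dots$. Before the query $\{i,j_r\}$, the observer lists $l_{j_r}$ if it is positive. It then takes a step with
\[
b_{rc}=\langle\bmu_c,\bu_r\rangle,\qquad\mathcal E_r=\{l_{j_1},\dots,l_{j_r}\}\cap[m],\qquad y_r=\langle\bx_i,\bu_r\rangle .
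\]
The answer to the query is determined by $\nu,y_1,\dots,y_r$. The observer gives up instead if the sequence would be unbalanced, or if $r$ would exceed $M_0=\lceil\log(m/a)/C\rceil$. Note that $\max_ct_\eps(c)\le M_0\le\min(M,p/2)$ for large $m$.

Fix a sequence $j_1,\dots,j_r$. Given the labels, these observations and the centers of their clusters, the centers outside $\mathcal E_r$ are independent standard Gaussian vectors. Their coordinates along $\bu_r$ are independent of those along $\bu_1,\dots,\bu_{r-1}$, so Lemma \ref{lem:bal} applies. By a union bound, all sequences of length at most $M_0$ are balanced with probability $1-o(1)$.

Let $\PP_0$ keep the law of the centers and the other observations, draw $\nu$ uniformly from $\mathcal I$, and draw the $y_r$ independently from $q$. Given $L=c$ and the side information other than $\nu$, for any fixed sequence of partners, $(y_1,\dots,y_r,\nu)$ has density
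\[
\prod_{h\le r}f_{b_{hc}}(y_h)\cdot\psi\Big(\nu-\sum_{h\le r}y_h^2\Big).
\]
Here $\psi$ is the density of $\sigma^2$ times a noncentral chi-square with $p-r$ degrees of freedom. Such a variable has an independent central summand with $p-r-1$ degrees of freedom, so $\sup\psi=O(p^{-1/2})$. The event that this sequence is chosen is a function of the view. Thus (b) of Lemma \ref{lem:search} holds with the factor $|\mathcal I|\sup\psi=O(\log m)$.

If the algorithm succeeds and $d_i<t_\eps(L)$, then, outside events of probability $o(1)$, $L$ is listed after at most $d_i$ steps. By Lemma \ref{lem:search} this has probability $o(1)$. Summing over $i$ proves the first claim.

By Markov's inequality and \eqref{eq:sum}, with probability $1-o(1)$ success implies that $\sum_{i\notin S}d_i\ge(1-O(\eps)-o(1))Q^*$ for every set $S$ of a given size $o(N)$. The sum counts a query at most twice. It counts a query at most once if $S$ meets all queried pairs. Since $\eps$ is arbitrary, both consequences follow.
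\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mm}]
By Lemma \ref{lem:gram}, we may work with the Gram matrix \eqref{eq:gram}. We may also stop the algorithm after $\lceil Q^*\rceil$ queries. The plan is to show that only queries to heavily used observations are useful, and that such a query is useful to only one of its endpoints.

\emph{Heavy observations.} Choose $D$ uniformly from $\{2^hM:1\le h\le\sqrt{\log m}\}$, independently of everything else. Then $D=m^{o(1)}$. An index becomes \emph{heavy} just after its $D$-th query. A query $\{i,j\}$ is \emph{late for $i$} if $j$ is already heavy when it is made. It is \emph{early for $i$} if it is not late but $j$ eventually becomes heavy.

The number of early queries, summed over $i$, is at most $D\cdot\#\{j:d_j\ge D\}$. For each $j$, the sum of $D\mathbf 1_{d_j\ge D}$ over the possible values of $D$ is at most $2d_j$. The expected total is therefore $O(Q^*/\sqrt{\log m})=O(N\sqrt{\log m})$. Call $i$ \emph{ordinary} if $d_i\le M$ and at most $(\log m)^{3/4}$ queries are early for $i$. By Markov's inequality, the expected number of other indices is $o(N)$.

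\emph{The observer.} Fix $i$. The observer is given $D$, all $B_{jk}$ with $j,k\ne i$, all $A_{j,l_j}$ with $j\ne i$, and $\nu=2\sqrt sA_{i,L}+\sigma B_{ii}$. It then receives:
\begin{itemize}
\item the entries $A_{j,l_k}$ and $A_{k,l_j}$, when a pair $\{j,k\}$ not containing $i$ is queried;
\item the whole row $A_j$, when $j\ne i$ becomes heavy;
\item the entry $A_{i,l_j}$ and the number $Y_j=\sqrt sA_{j,L}+\sigma B_{ij}$, when $\{i,j\}$ is queried.
\end{itemize}
Before a query $\{i,j\}$, it lists $l_j$ and, if $j$ is not heavy, the labels of all indices previously queried with $j$. Before a query $\{j,k\}$ in which $j$ is a partner that is not heavy, it lists $l_k$. It answers the queries through \eqref{eq:gram}, assuming $L\ne l_j$ for all partners. These answers are correct as long as $L$ is unlisted.

A late query $\{i,j\}$ is a step, with $\bb_r=\sqrt sA_j$, $\mathcal E_r=\emptyset$ and $y_r=Y_j$. The observer gives up in three cases:
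\begin{itemize}
\item the next event would show that $i$ is not ordinary;
\item the next step would be unbalanced;
\item a query that is not late returns $Y_j^2>4(s+\sigma^2)\log M$.
\end{itemize}
The list has at most $M(D+1)+1=m^{o(1)}$ labels. By Lemma \ref{lem:bal} and a union bound over sequences of distinct rows, the second case has probability $o(1)$.

The listing rules ensure that if $c$ is unlisted and $j$ is a partner that is not heavy, then $A_{jc}$ has not been seen. In particular, while $L$ is unlisted, a query that is not late returns $Y_j$ with conditional density $q_0$. The third case therefore occurs before $L$ is listed with probability at most $2M\cdot M^{-2}=o(1)$.

\emph{The likelihood.} Under $\PP_0$, let the entries of $A$ and $B$ that are seen have their usual laws, let $\nu\sim\N(0,4s+2\sigma^2)$, and draw each $Y_j$ afresh, from $q$ if the query is late and from $q_0$ otherwise.

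Suppose $L=c$ is unlisted. Then $A_{ic}$ has not been seen, so $\nu$ has the same law as under $\PP_0$ and is independent of the other variables seen. The only remaining dependence is between $Y_j$ and $A_{jc}$, and $A_{jc}$ has been seen for a partner $j$ exactly when $j$ is heavy. Multiplying conditional densities in the order of observation gives the likelihood ratio
\[
\prod_{j\text{ late}}\frac{f_{\sqrt sA_{jc}}(Y_j)}{q(Y_j)}\ \prod_{j\text{ early, now heavy}}\frac{f_{\sqrt sA_{jc}}(Y_j)}{q_0(Y_j)} .
\]
Each factor in the second product is at most $e^C\exp\{Y_j^2/(2s+2\sigma^2)\}\le e^CM^2$, and there are at most $(\log m)^{3/4}$ of them. That product is therefore $m^{o(1)}$, and Lemma \ref{lem:search} applies.

\emph{Counting.} It follows that with probability $1-o(1)$, success implies that all but $o(N)$ indices $i$ are ordinary and have at least $t_\eps(l_i)$ late queries. The other endpoint of a late query has $d_j\ge D>M$, so it is not ordinary. No query is thus counted for two ordinary indices, and \eqref{eq:sum} gives $Q\ge(1-O(\eps)-o(1))Q^*$. Since $\eps$ is arbitrary, the theorem follows.
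\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:out}]
Let a negative be $\sqrt{sp}\,\mathbf e_k+\sigma\mathbf z$, with $k$ uniform on $\{m+1,\dots,m+N^4\}$ and $\mathbf z$ standard Gaussian. With probability at least $1-N^{-2}$ the negatives have distinct values of $k$, so Assumption \ref{as} holds with the same $R$ and $\gamma$ as in Theorem \ref{thm:mm}. By Lemma \ref{lem:gram}, we may use \eqref{eq:gram} with a private label, and hence a private column of $A$, for each negative. Put $t=\lfloor\sigma^2\log N/(12s+4\sigma^2)\rfloor$.

Fix $i$. Reveal the diagonal of the Gram matrix and all $B_{jk}$ with $j,k\ne i$. Also reveal all rows $A_j$ with $j\ne i$, restricted to the columns of the $m$ clusters and of the other negatives. A query $\{i,j\}$ reveals whether $l_i=l_j$, the entry $A_{i,l_j}$, and $Y_j=\sqrt sA_{j,l_i}+\sigma B_{ij}$.

Let $\PP_-$ be the law of the view when $\bx_i$ is negative, and $\PP_c$ its law when $l_i=c$. Under $\PP_-$, the successive $Y_j$ are independent with density $q_0$. On runs in which no partner has label $c$,
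\[
\frac{d\PP_c}{d\PP_-}=\prod_j\frac{f_{\sqrt sA_{jc}}(Y_j)}{q_0(Y_j)}\ge\exp\Big\{-\sigma^{-2}\sum_j\big(Y_j^2+sA_{jc}^2\big)\Big\},
\]
where $j$ runs over the partners.

Let $\mathcal U_i$ be the event that $d_i\le t$, that $\sum_jY_j^2\le2(s+\sigma^2)t$, and that $\sum_{c\le m}A_{jc}^2\le2m$ for all $j\ne i$. Since $t\to\infty$ and $\log N=o(m)$, the event $\{d_i\le t\}\setminus\mathcal U_i$ has $\PP_-$-probability $o(1)$. On $\mathcal U_i$, at least $m/2$ labels satisfy $\sum_jA_{jc}^2\le4t$. At least $m/2-t\ge m/3$ of these are not labels of partners, and for each of them the likelihood ratio is at least $N^{-1/2}$.

Let $\mathcal F_i$ be the event that $\bx_i$ is a positive marked as negative, while every other observation is correctly marked as positive or negative. Changing measure and summing over these labels gives
\[
\PP(\mathcal F_i)\ge\tfrac13N^{-1/2}\,\PP(\bx_i\text{ is negative},\ \text{success},\ \mathcal U_i).
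\]
The events $\mathcal F_i$ are disjoint, so the probabilities on the right sum to at most $3\sqrt N$. Hence with probability $1-o(1)$, success implies that all but $o(N)$ negatives have $d_i>t$. There are $(\frac12+o(1))N$ negatives, so $Q\ge(\frac14-o(1))Nt$.
\end{proof}

\end{document}
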